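# Solving the permutation and scaling problem in sparse filter estimation with two sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-domain methods for convolutive source separation determine the mixing filters only up to a permutation and a scaling of the sources in every frequency bin. Sparsity of the filters is known to make the permutation problem well posed when the scaling is given. It was left open whether sparsity can also remove the scaling, and whether the solution can be computed efficiently. This paper answers both questions for random sparse filters with complex Gaussian coefficients. Two sensors suffice, even with many more sources. The filter length $L$ need not be prime, and for a fixed number of sources the number of echoes may range from a power of $\log L$ up to $\sqrt L$ divided by a power of $\log L$. With high probability, an explicit algorithm finds all permutations and all echo delays in time nearly linear in $L$, and then recovers the filters exactly, up to the unavoidable ambiguities. The algorithm is stable, and it still finds the delays when most of its input is replaced by random vectors.

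**Keywords:** sparse filter, convolutive blind source separation, permutation ambiguity, scaling ambiguity, Gaussian chaos, thresholded power iteration

## 1. Introduction

When several emitters are recorded through multipath channels, each sensor receives delayed and attenuated copies of all of them. Identifying these channels without training signals is a basic task in underwater acoustics, wireless communications and audio processing.

The usual strategy treats one frequency at a time, where the mixture is instantaneous. The pieces must then be reassembled: one has to decide which estimate belongs to which source, and with which complex gain.

Benichoux, Sudhakar, Bimbot and Gribonval [1] proved that sparsity of the filters settles the first point if the gains are known. They closed with the questions of computing the solution efficiently and of handling the gains as well. The present paper gives one algorithm that does both, with a proof of success.

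### 1.1 Problem formulation and notations

We consider $M$ mixtures of $N$ sources,
$$x_i=\sum_{j=1}^N a_{ij}\star s_j,\qquad 1\le i\le M,$$
where time runs over $\mathbb Z_L$ and $\star$ is circular convolution. The matrix of filters is $\mathbf A=(a_{ij})$, its columns are $a_j$, and $\|\cdot\|_0$ counts nonzero coefficients. We write
$$\mathrm e(t)=\exp(2\pi\sqrt{-1}\,t/L),\qquad \hat a[\omega]=\sum_t a[t]\,\mathrm e(-\omega t).$$
With $\operatorname{avg}$ the average over $\omega\in\mathbb Z_L$, Parseval's identity reads $\|a\|_2^2=\operatorname{avg}|\hat a[\omega]|^2$. The Euclidean norm on $\mathbb C^2$ is $|\cdot|$, and $\Pi(w)=ww^*/|w|^2$ is the projector onto a nonzero $w\in\mathbb C^2$. The norm $\|\cdot\|_\infty$ is the largest modulus of an entry.

### 1.2 Permutation and scaling ambiguities

Separating each frequency bin on its own provides, at best, the vectors
$$\tilde a_j[\omega]=\lambda_j[\omega]\,\hat a_{\sigma_\omega(j)}[\omega],\qquad 1\le j\le N,\quad \omega\in\mathbb Z_L, \tag{1}$$
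with unknown permutations $\sigma_\omega\in\mathfrak S_N$ and unknown scalars $\lambda_j[\omega]\ne0$. The *permutation and scaling problem* is to recover $\mathbf A$ from (1).

The order of the sources cannot be recovered, nor can one gain and one delay per source. We therefore write $\mathbf B\equiv\mathbf A$ when
$$b_{ij}[t]=\gamma_j\,a_{i\pi(j)}[t-d_j]$$
for some $\pi\in\mathfrak S_N$, $\gamma_j\neq0$ and $d_j\in\mathbb Z_L$. With one sensor, (1) says nothing about filters whose spectra do not vanish. Two sensors are thus the minimum.

### 1.3 Exploiting sparsity to solve the ambiguities

Practical methods use dependencies between the subbands of a source, or an anechoic propagation model [2, 3]. Identifiability results exist for filters much shorter than the transform length [4]. Here the echoes may lie anywhere in the window.

For sparse filters and no scaling, [1] proves that $\mathbf A$ is the unique sparsest solution when $L$ is prime and each filter has at most about $2L/N^2$ nonzero coefficients. Its greedy algorithm costs $O(N!\,MNL^2\log L)$ per sweep and has no recovery guarantee. Related uniqueness results for shuffled signals, also without scaling, appear in [6]. The method of [5] estimates sparse filters from two sensors and is assessed experimentally.

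For a single source only the scaling remains, and the problem is multichannel sparse blind deconvolution. The guarantees for the algorithms in [7, 8, 9] require a number of sensors at least of order $L$. Uniqueness from two sensors is proved in [10] for coprime zero-padded filters. We know of no earlier guarantee for an efficient algorithm that removes both ambiguities by sparsity.

### 1.4 Main results

The main result, Theorem 2, solves problem (1) exactly when two of the sensors have random $k$-sparse filters and
$$(N\log L)^{100}\le k\le \sqrt L\,/\,(N\log L)^{50}.$$
No search over permutations is involved, and the cost is polynomial in $N$. Theorem 3 covers noisy input. Theorem 1, which is elementary, settles the conjecture of [1] on random filters without scaling.

### 1.5 Structure of the paper

Section 2 states the theorems. Section 3 presents the algorithm step by step, with the lemma that justifies each step. Section 4 examines the assumptions and Section 5 concludes. The proofs are in the appendices.

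## 2. Theoretical guarantees

Without scaling, random coefficients make the problem well posed at almost any sparsity.

**Theorem 1.** *Let $L,M,N$ be arbitrary. Fix the support of $\mathbf A$ so that no two columns have the same support, and draw the nonzero coefficients, real or complex, from a distribution with a density. Almost surely, every family of permutations $(\sigma_\omega)$ that is not constant in $\omega$, applied without scaling, strictly increases $\|\mathbf A\|_0$.*

If the filters have independent uniform supports of size $k$, the hypothesis fails with probability at most $\binom N2\binom Lk^{-M}$. For fixed $N$ and $\beta$, this is $O(L^{-\beta})$ whenever $\beta\le k\le L-\beta$. Such a bound was conjectured in [1, Section 4.3] for $k$ up to order $L/\log L$.

Theorem 1 provides no algorithm and does not treat scaling. For these we use the complex version of the model simulated in [1].

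**Definition 1.** A *random $k$-sparse filter* has a uniformly distributed support of size $k$, which carries independent centred circular complex Gaussian coefficients of variance $1/k$.

The guarantees involve a parameter $\Lambda$ such that
$$\Lambda\ge N\log L,\qquad \Lambda^{100}\le k\le \sqrt L/\Lambda^{50}. \tag{2}$$
The algorithm is deterministic and is given $k$ and $\Lambda$. Costs are counted in exact real arithmetic. Throughout, $C$ denotes an absolute constant whose value may change.

**Theorem 2.** *Let $M\ge2$ and assume (2). Let the first two rows of $\mathbf A$ consist of independent random $k$-sparse filters, the other rows being arbitrary. With probability at least $1-C/\Lambda$, the following holds simultaneously for all permutations and scalings in (1).*

*The algorithm of Section 3 finds all the $\sigma_\omega$, up to one global permutation, in*
$$O\big(NL(N+\log L)\log L\big)$$
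*operations. After $O(Nk^3+MNL\log L)$ further operations it returns a matrix $\mathbf B\equiv\mathbf A$.*

If the matrices $\hat{\mathbf A}[\omega]$ have full column rank, the sources follow, separated and deconvolved, up to their order, gains and delays.

To measure errors, write $b=\gamma(a+h)$ with $\gamma\ne0$ and $h\perp a$, and put $\operatorname{err}(b,a)=\|h\|_2/\|a\|_2$. We say that $\mathbf A$ is *recovered with error $\eta$* if the output has $N$ columns which, after reordering and shifting, have exactly the supports of the $a_j$ and satisfy $\operatorname{err}(b_j,a_j)\le\eta$. Finally, define
$$\Phi(w)=3\big(\Pi(w)-\tfrac12 I\big).$$

**Theorem 3.** *Let $M=2$ and let $\mathbf A$ be as in Theorem 2. Each of the following holds with probability at least $1-C/\Lambda$.*

*(a) Let $0\le\epsilon\le\Lambda^{-50}/k$. For every $m\ge0$ and every input such that*
$$\big\|\Pi(\tilde a_j[\omega])-\Pi(\hat a_{\sigma_\omega(j)}[\omega])\big\|_{\rm op}\le\epsilon\quad\text{for all }j,\omega,$$
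*the matrix $\mathbf A$ is recovered with error $0.6^m+3\epsilon$ in $O(NL(N+\log L)(m+\log L))$ operations.*

*(b) Suppose instead that each bin supplies a random list of at most $N$ nonzero vectors $\tilde a_n[\omega]$. Assume that these lists are independent given $\mathbf A$, and that for a known $\kappa\in[1/\Lambda,1]$,*
$$\mathbb E\Big[\sum_n\Phi(\tilde a_n[\omega])\,\Big|\,\mathbf A\Big]=\kappa\sum_j\Phi(\hat a_j[\omega])\quad\text{for all }\omega.$$
*Then $\mathbf A$ is recovered with error $\Lambda^2/\sqrt k$ in $O(NL\log^2L)$ operations.*

Part (b) applies if each vector in (1) is independently kept with probability $\kappa$, and otherwise dropped or replaced by a uniformly random direction. The value $\kappa=1/100$ is allowed. It also applies, with $\kappa=1/N$, to a single frame of the mixtures in which every frequency is occupied by one source chosen independently and uniformly. In that case $\hat x[\omega]$ itself is the input.

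## 3. Main elements of the proof of Theorem 2

The algorithm pools all estimates in a statistic that ignores both ambiguities. It isolates one source through its strongest echoes, and then refines that source. The permutations are found last.

Until the end of Appendix G we keep only the first two rows, so that $a_j=(a_{1j},a_{2j})$ is a vector indexed by $\{1,2\}\times\mathbb Z_L$. The lemmas below hold on a common event of probability $1-O(1/\Lambda)$. Lemmata 1–4 cover all the settings of Theorems 2 and 3, with $\kappa=1$ except in Theorem 3(b).

We put $\ell=\log k$ and $\chi=\log\Lambda$, so that $\ell\ge100\chi$. The operator $\mathcal T_\theta$ sets to zero the entries of modulus at most $\theta$.

### 3.1 A statistic that ignores both ambiguities

For a sequence $X[\tau]$ of $2\times2$ matrices, let $\mathring X$ be obtained by setting the two diagonal entries of $X[0]$ to zero. Such sequences act on pairs of filters by $(X\star b)_i=\sum_{i'}X_{ii'}\star b_{i'}$.

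> **Step 1.** Let $X$ be the inverse Fourier transform of $\kappa^{-1}\sum_n\Phi(\tilde a_n[\omega])$. Put $R=\mathring X$ and $r=R_{12}$.

Normalized cross-spectra go back to Knapp and Carter [12]. Nesta and Omologo [13] pool per-bin estimates in a similar way to estimate time differences of arrival. What we need is a uniform description of $R$ when there are many echoes.

Call each nonzero coefficient a *tap*. A tap $p$ has a source, a sensor, a delay $t_p$ and an amplitude $c_p$. A *cross pair* $(p,q)$ consists of two taps of one source, with $p$ on sensor 1 and $q$ on sensor 2. Its *difference* is $t_p-t_q$.

Let $\Phi_2(w)=ww^*-\frac12|w|^2I$, let $Q^j$ be the inverse transform of $\Phi_2(\hat a_j)$, and let $Q=\sum_jQ^j$. Then
$$Q_{12}[\tau]=\sum_{\substack{(p,q)\text{ cross pair}\\ t_p-t_q=\tau}}c_p\bar c_q,\qquad 
Q_{11}[\tau]=-Q_{22}[\tau]=\frac12\sum_{\substack{p,q\text{ in one filter}\\ t_p-t_q=\tau}}\pm\, c_p\bar c_q, \tag{3}$$
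with sign $+$ on sensor 1 and $-$ on sensor 2. Also $Q_{21}[\tau]=\overline{Q_{12}[-\tau]}$.

**Lemma 1.** $\|R-\mathring Q\|_\infty\le\Lambda^{-40}/k$.

A typical term in (3) has size $1/k$. Entry by entry, $R$ therefore reproduces the correlations that we would compute if the scaling were known.

### 3.2 Exploitation of the strongest echoes

The sequence $r$ contains $Nk^2$ unlabelled terms. Its highest peaks, however, come from so few taps that there are no accidental additive relations between them. Write $\operatorname{ph}(z)=z/|z|$.

> **Step 2.** Let $\mathcal H=\{\tau: k|r[\tau]|\ge\ell-6\chi\}$. Link two distinct $\tau,\tau'\in\mathcal H$ if
> $$k\operatorname{Re}\Big(R_{11}[\tau-\tau']\;\overline{\operatorname{ph}(r[\tau])}\,\operatorname{ph}(r[\tau'])\Big)>\ell/4. \tag{4}$$
> A *group* is a connected component with at least $\Lambda^5/2$ elements. Given a group $\mathcal K$, put
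> $$g=R_{21}\star(r\mathbf 1_{\mathcal K}),\qquad b=\big(0,\ \mathcal T_{\|g\|_\infty/\Lambda}\,g\big).$$

**Lemma 2.** *Every element of $\mathcal H$ is the difference of exactly one cross pair. The cross pairs of a group share their second tap, and hence belong to one source $j$. Every source has a group. For each group there is a shift $a$ of $a_j$ such that*
$$\operatorname{supp}b\subset\operatorname{supp}a,\qquad \operatorname{err}(b,a)\le2.$$

Superposing copies of a correlation at its highest peaks is an idea from crystallography [15]. Intersection steps of a similar kind are used for sparse phase retrieval in [11]. Checking cross-correlation peaks against autocorrelations is the idea of the raster condition of Scheuing and Yang [16]. The sign in (4) tells which sensor carries the shared tap, and this excludes the time-reversed solution.

### 3.3 Recovery of all delays

On the support of one source, $R$ acts nearly as a matrix of rank two. Define
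$$a_j^-=(a_{1j},-a_{2j}),\qquad G_j=\tfrac34\,a_ja_j^*-\tfrac14\,a_j^-(a_j^-)^*,\qquad \zeta=\Lambda^{-30}.$$
Let $R^j$ be the inverse transform of $\Phi(\hat a_j)$, and put $\beta_j=R^j_{11}[0]$.

**Lemma 3.** *For every $j$ we have $|\beta_j|\le\Lambda/\sqrt k$, and the following hold.*

*(a) If $\operatorname{supp}h\subset\operatorname{supp}a_j$, then $\|R\star h-G_jh\|_\infty\le\zeta\|h\|_2/\sqrt k$. The same holds with $\mathring R^j$ in place of $R$.*

*(b) $\|R\star a_j-\frac32a_j+\beta_ja_j^-\|_\infty\le\zeta/k$.*

These estimates remain true when $a_j$ is shifted. They allow a thresholded power iteration, as in [17]. The precision in (b) is what detects the weakest taps, whose size is close to $1/k$.

> **Step 3.** For $\eta=2,1,\frac12,\dots$, as long as $\eta\ge\Lambda^2/\sqrt k$, replace $b$ by
> $$\mathcal T_\theta\big(\tfrac23R\star b\big),\qquad\theta=\Lambda^{-20}\eta\,\|b\|_2/\sqrt k.$$

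**Lemma 4.** *After Step 3, $\operatorname{supp}b=\operatorname{supp}a$ and $\operatorname{err}(b,a)\le\Lambda^2/\sqrt k$.*

### 3.4 Recovery of the permutations

> **Step 4.** Fix $\Sigma=\operatorname{supp}b$ and repeat the following. At every $\omega$, project $\hat b[\omega]$ orthogonally onto the nearest of the lines $\mathbb C\tilde a_n[\omega]$. Return to the time domain and set the entries outside $\Sigma$ to zero.

**Lemma 5.** *In the setting of Theorem 3(a), $m$ iterations give $\operatorname{err}(b,a)\le0.6^m+3\epsilon$. If $\epsilon=0$ and $0.6^m\le L^{-3}$, the nearest line is then that of source $j$ at every frequency, and a linear system of size $2k$ determines $a$ up to a scalar.*

### 3.5 Complete algorithm and computation time

The algorithm computes $R$ and the groups once. It picks a group, forms $b$, and runs Steps 3 and 4. It then discards all groups that meet $\operatorname{supp}b_1-\operatorname{supp}b_2$, using the supports found in Step 3, and repeats until no group is left. By Lemmata 2 and 4, each source is processed exactly once. Step 4 is omitted for Theorem 3(b).

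Step 1 costs $O(NL+L\log L)$. There are at most $L$ tests (4), as shown in Appendix D. For each source, forming $b$ and running Step 3 take $O(\log L)$ fast Fourier transforms. Each iteration of Step 4 costs $O(L(N+\log L))$.

## 4. Discussion

### 4.1 Beyond square-root sparsity?

The terms of (3) have size $1/k$, while our bound on the normalization error contains a term $L^{-1/2}$. Near $k=\sqrt L$ the two meet, and the $k^2$ differences of a source also begin to fill the window. The same exponent limits the algorithm of [11], which is given the exact autocorrelation of a single signal. We do not prove that every efficient algorithm must stop there.

### 4.2 Other filter models?

Step 2 uses the tail of the Gaussian amplitudes, so the proof does not cover echoes of equal magnitude. Lemma 1 uses circular symmetry and the lower bound on $k$. Real filters, and filters with very few taps, are therefore outside Theorems 2 and 3. Unequal source powers cause no difficulty, since the scaling absorbs them.

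### 4.3 What kind of well-posedness?

Theorem 2 gives a set of filter matrices, of probability close to one, on which the observations (1) can be inverted. Unlike the main theorem of [1], it is not a worst-case statement. Nor does it assert that the output minimizes $\|\cdot\|_0$.

The exponents in (2) were chosen to keep the proof simple, and they make the result asymptotic. No claim is made about performance at practical filter lengths.

## 5. Conclusions

For random Gaussian filters, sparsity removes both frequency-domain ambiguities with the smallest possible number of sensors. The solution can be computed to any fixed precision in nearly linear time. No matching between neighbouring bins is needed, because the unordered directions already reveal the correlations of the filters.

The main remaining questions are whether an efficient method exists beyond square-root sparsity, and whether the analysis extends to delays that are not multiples of the sampling period.

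## Appendix A. Proof of Theorem 1

Fix $(\sigma_\omega)$ and let $b_j$ be the permuted columns in the time domain. As in [1], consider the bi-stochastic matrix
$$\Theta_{jn}=\sharp\{\omega:\sigma_\omega(j)=n\}/L.$$
The entry $b_{ij}[t]$ is a linear form in the coefficients of $\mathbf A$, in which $a_{in}[t]$ has weight $\Theta_{jn}$. A nonzero linear form vanishes with probability zero, and there are finitely many families $(\sigma_\omega)$. So almost surely, for all of them,
$$\operatorname{supp}b_j\supset\bigcup_{n:\,\Theta_{jn}>0}\operatorname{supp}a_n.$$

It follows that $\|b_j\|_0\ge\sum_n\Theta_{jn}\|a_n\|_0$. Equality forces all supports in the union to coincide, so that row $j$ of $\Theta$ has a single nonzero entry. Summing over $j$ gives $\|\mathbf B\|_0\ge\|\mathbf A\|_0$, with equality only if $\sigma_\omega$ is constant. ∎

## Appendix B. Properties of random sparse filters

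We may assume that $\Lambda$ exceeds any absolute constant, since otherwise the theorems are vacuous. "With high probability" means with probability $1-O(1/\Lambda)$. A term $o(1)$ tends to zero with $1/\Lambda$, uniformly in all other parameters. By (2),
$$\delta:=k^{-1/2}+k/\sqrt L\le2\Lambda^{-50}.$$

We draw the $K=2Nk$ delays independently and uniformly, and independently of the amplitudes. Definition 1 is obtained by conditioning on distinct delays within each filter. That event has probability at least $1-Nk^2/L\ge1/2$, so the conditioning at most doubles failure probabilities.

The *strengths* $\xi_p=k|c_p|^2$ are independent standard exponential variables. A tap is *strong* if $\xi_p\ge\ell-16\chi$, and *very strong* if $\xi_p\ge\ell-5\chi$. A signed sum $\pm t_{p_1}\pm\dots\pm t_{p_m}$, regarded as a formal expression, is *reduced* if no tap occurs with both signs. Define also
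$$\varphi_{ij}[\omega]=\frac1k\sum_{p\text{ tap of }a_{ij}}\mathrm e(-\omega t_p),\qquad 
D_j[\omega]=\min_{n\ne j}\big|(I-\Pi(\hat a_n[\omega]))\,\hat a_j[\omega]\big|,$$
with $D_j=\infty$ if $N=1$.

**Lemma 6.** *With high probability, the following properties hold.*

- **(P1)** *Every tap has $1/(k\Lambda^2)\le\xi_p\le\ell+2\chi$. At most $\Lambda^{18}$ taps are strong. Every filter has at least $\Lambda^5/2$ very strong taps and satisfies $\big|\|a_{ij}\|_2^2-1\big|\le\Lambda/(2\sqrt k)$.*
- **(P2)** *For $2\le m\le4$ and every $\tau$, at most $C\Lambda^m(1+k^m/L)$ reduced sums of length $m$ equal $\tau$. At most $C\Lambda^3$ reduced sums of length three with a strong first tap equal $\tau$.*
- **(P3)** *A signed sum of at most six delays, all but at most two of them from strong taps, vanishes only if every tap has net coefficient zero. In particular, all delays are distinct.*
- **(P4)** *If two or more cross pairs have difference $\tau$, then $k|Q_{12}[\tau]|<\ell-7\chi$.*
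- **(P5)** *For all $i,j$ and $\omega\ne0$, we have $|\varphi_{ij}[\omega]|\le\mu:=4\sqrt{\log L/k}$.*
- **(P6)** *For every $j$, we have $D_j[\omega]>L^{-2}$ at all frequencies, and $D_j[\omega]>\Lambda^{-3}$ at all but $L\Lambda^{-3}$ of them. No $\hat a_{ij}[\omega]$ vanishes.*

**Proof.** *(P1).* The bounds on $\xi_p$ follow from a union bound. The expected number of strong taps is $2N\Lambda^{16}\le2\Lambda^{17}$, so Markov's inequality applies. The number of very strong taps in a filter is binomial with mean $\Lambda^5$. The sum of $|c_p|^2$ over a filter has mean one and variance $1/k$, and it equals $\|a_{ij}\|_2^2$ when the delays are distinct. Chebyshev's inequality and a union bound over the filters handle these last two quantities.

*(P2).* Condition on the amplitudes. Let $\mathcal F$ be a fixed family of reduced sums of length $m$, and let $Y$ count those equal to $\tau$. Expand $\mathbb EY^n$ by choosing $n$ members of $\mathcal F$ successively.

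At each stage, at most $(2mn)^m$ members use only taps already seen. Any other member contains a new tap, whose net coefficient is nonzero and at most $m$ in modulus. Given all other delays, that member equals $\tau$ with probability at most $m/L$. Hence
$$\mathbb EY^n\le\big(m|\mathcal F|/L+(2mn)^m\big)^n.$$
Take $n=\lceil3\log L\rceil$. By Markov's inequality, $Y\le C(|\mathcal F|/L+\log^mL)$ for all $\tau$, except with probability $L^{-2}$. The families in (P2) have sizes at most $(2K)^m$ and, under (P1), $8\Lambda^{18}K^2\le L$.

*(P3).* Given amplitudes with at most $\Lambda^{18}$ strong taps, there are at most $C\Lambda^{72}K^2$ such sums. Each nontrivial one vanishes with probability at most $6/L$. The total is at most $C\Lambda^{74}k^2/L\le C\Lambda^{-26}$.

*(P4).* When delays are distinct, cross pairs with a common difference are disjoint. Moreover $k|c_pc_q|\le(\xi_p+\xi_q)/2$. A failure therefore gives $m\ge2$ disjoint cross pairs with a common difference and total strength at least $z=2\ell-14\chi$, where $1\le z\le\log L$.

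A sum of $2m$ standard exponential variables exceeds $z$ with probability $e^{-z}\sum_{i<2m}z^i/i!\le e^{1-z}z^{2m}$. The failure probability is thus at most
$$\sum_{m\ge2}L\Big(\frac{Nk^2}L\Big)^me^{1-z}z^{2m}
\le \frac{CL\Lambda^{14}}{k^2}\sum_{m\ge2}\Big(\frac{\Lambda^2k^2}{L}\Big)^m
\le \frac{C\Lambda^{18}k^2}L .$$

*(P5).* For $\omega\neq0$, the summands of $\varphi_{ij}[\omega]$ are independent, centred and of modulus one. Hoeffding's inequality bounds each failure probability by $4L^{-4}$.

*(P6).* At a fixed frequency, the $\hat a_j[\omega]$ are independent standard complex Gaussian vectors. Their entries are almost surely nonzero, and $\mathbb P(D_j[\omega]\le s)\le Ns^2$. A union bound handles $s=L^{-2}$. For $s=\Lambda^{-3}$, the expected number of exceptional pairs $(j,\omega)$ is at most $L\Lambda^{-4}$, and Markov's inequality concludes. ∎

Under (P1) we have $|c_p|^2\le2\ell/k\le\Lambda/k$, $\|a_j\|_2^2=2+o(1)$ and $(a_j^-)^*a_j=o(1)$.

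## Appendix C. Proof of Lemma 1

We first prove that, with high probability, every source satisfies
$$\|\mathring R^j-\mathring Q^j\|_\infty\le C\Lambda^{15/2}\delta/k,\qquad |\beta_j-Q^j_{11}[0]|\le C\Lambda^2/k. \tag{5}$$

Condition on delays satisfying (P5) and the first assertion of (P2). Fix $j$, and write $Z_\omega=\hat a_j[\omega]$ and $\varphi_i=\varphi_{ij}$. The $Z_\omega$ are jointly circular Gaussian, with
$$\mathbb EZ_\omega Z_{\omega'}^*=\operatorname{diag}\big(\varphi_1[\omega-\omega'],\varphi_2[\omega-\omega']\big).$$
Put $n=2\lceil2\log L\rceil$. Any random variable exceeds $e$ times its $L^n$ norm in modulus with probability at most $L^{-4}$. It therefore suffices to bound the $L^n$ norm of each entry in (5).

### C.1 Expansion of the normalization

With $\rho=|w|^2$ we have $\Phi=3\Phi_2/\rho$. Hence $\Phi=\Phi_2+\Phi_4+\Psi$, where
$$\Phi_4=\frac{4-\rho}4\,\Phi_2,\qquad \Psi=f(\rho)\,\Phi_2,\qquad f(\rho)=\frac3\rho-2+\frac\rho4.$$
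The entries of $\Psi$ are bounded by $C(1+|w|^4)$. We claim that, under the standard Gaussian measure on $\mathbb C^2$, they are orthogonal to all polynomials in $w,\bar w$ of degree at most five.

The entries of $\Phi_2$ are homogeneous harmonic quadratics on $\mathbb R^4$. A polynomial of degree at most five is a sum of terms $P\rho^m$, with $P$ homogeneous harmonic and $\deg P+2m\le5$. By orthogonality of spherical harmonics, only $\deg P=2$ and $m\in\{0,1\}$ can contribute. Since $\rho$ has density $\rho e^{-\rho}$, these contributions are multiples of
$$\int_0^\infty f(\rho)\rho^{3+m}e^{-\rho}\,d\rho.$$
This integral equals $6-12+6=0$ for $m=0$, and $18-48+30=0$ for $m=1$. The claim follows.

### C.2 The quartic term

Let $H_3(z)=z(|z|^2-2)$ and $H_4(z)=|z|^4-4|z|^2+2$. Then
$$(\Phi_4)_{12}=-\tfrac14\big(H_3(w_1)\bar w_2+w_1\overline{H_3(w_2)}\big),\qquad
(\Phi_4)_{11}=-\tfrac18\big(H_4(w_1)-H_4(w_2)\big).$$
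The other entries follow because $\Phi_4$ is Hermitian and traceless. For jointly circular standard Gaussian variables with $\mathbb EZ\bar Z'=\varphi$, Wick's formula gives
$$\mathbb EH_3(Z)\overline{H_3(Z')}=2\varphi^2\bar\varphi,\qquad \mathbb EH_4(Z)H_4(Z')=4|\varphi|^4.$$

Evaluate one of the four summands above at $Z_\omega$, and let $Y$ be its inverse transform at $\tau$. By these identities, $\mathbb E|Y|^2$ is at most $Ck^{-4}$ times the number of solutions of
$$t_{p_1}+t_{p_2}-t_{p_3}-t_{p_4}=\tau$$
in taps of source $j$. Their sensors are $(1,1,1,2)$ or $(1,2,2,2)$ for the off-diagonal entry, and all equal for the diagonal entry. There are three kinds of solutions.

- Reduced sums number at most $C\Lambda^4(1+k^4/L)$, by (P2).
- Sums in which one cancellation leaves a reduced pair number at most $Ck\Lambda^2$, again by (P2).
- Sums that cancel completely number at most $2k^2$. They occur only for a diagonal entry at $\tau=0$.

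Thus $\|Y\|_{L^2}\le C\Lambda^2\delta/k$, except for a diagonal entry at $\tau=0$, where $\|Y\|_{L^2}\le C/k$.

Gaussian hypercontractivity states that a real polynomial $P$ of degree at most $d$ in jointly Gaussian variables satisfies $\|P\|_{L^n}\le(n-1)^{d/2}\|P\|_{L^2}$ for $n\ge2$ [18, Chapter 5]. Applying it to the real and imaginary parts of $Y$ gives $\|Y\|_{L^n}\le C\Lambda^4\delta/k$. In the exceptional case it gives $C\Lambda^2/k$.

### C.3 The remainder

The next estimate is of the type proved by Taqqu [14]. We need its dependence on $n$ and give a direct proof.

Let $\psi$ be an entry of $\Psi$, and let $Y=\operatorname{avg}\psi(Z_\omega)\mathrm e(\omega\tau)$. Then
$$\mathbb E|Y|^n\le L^{-n}\sum_{\omega_1,\dots,\omega_n}\Big|\mathbb E\prod_{i=1}^n\psi_i(Z_{\omega_i})\Big|, \tag{6}$$
where each $\psi_i$ is $\psi$ or $\bar\psi$.

Consider a tuple with $d$ distinct frequencies, $s$ of which occur exactly once. The product in (6) is a function $F$ of a Gaussian vector in $(\mathbb C^2)^d$. Its covariance is $I+E$, where $E$ is Hermitian and $\|E\|_{\rm op}\le n\mu<1/4$ by (P5). For complex $z$ with $|z|\le1/(4n\mu)$, put
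$$J(z)=\frac1{\pi^{2d}\det(I+zE)}\int F(w)\exp\big(-w^*(I+zE)^{-1}w\big)\,dw.$$
The expectation in (6) is $J(1)$.

If $|y|\le1/4$, then $\operatorname{Re}(1+y)^{-1}\ge4/5$ and $|1+y|\ge3/4$. Diagonalizing $E$ therefore shows that $J$ is holomorphic on the disc, and that
$$|J(z)|\le(5/3)^{2d}\,\mathbb E\big|F(\sqrt{5/4}\,W)\big|\le(Cn^2)^n.$$
Here $W$ is standard Gaussian. The last step uses Hölder's inequality and $|\psi(w)|\le C(1+|w|^4)$.

The coefficient of $z^m$ in $J$ is $\mathbb E[F(W)P_m(W)]$, where $P_m$ is the coefficient of $z^m$ in
$$\det(I+zE)^{-1}\exp\Big(\sum_{i\ge1}(-1)^{i+1}z^i\,w^*E^iw\Big).$$
This is a polynomial in $w,\bar w$ of degree at most $2m$. If $m<3s$, each of its monomials has degree at most five in one of the $s$ blocks whose frequency occurs once. The blocks of $W$ are independent, so by Section C.1 that monomial contributes zero.

Hence $J$ vanishes to order at least $3s$ at the origin, and the Schwarz lemma yields
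$$|J(1)|\le(4n\mu)^{3s}(Cn^2)^n.$$

Since $d\le(n+s)/2$, there are at most $n^nL^{(n+s)/2}$ tuples with a given $s$. Summing in (6) gives
$$\|Y\|_{L^n}\le Cn^3\big((4n\mu)^3+L^{-1/2}\big)\le C\Lambda^{15/2}\delta/k.$$
Together with Section C.2, this proves (5).

### C.4 The input noise

Write $R=\sum_j\mathring R^j+\mathring\Delta$, where
$$\hat\Delta[\omega]=\kappa^{-1}\sum_n\Phi(\tilde a_n[\omega])-\sum_j\Phi(\hat a_j[\omega]).$$
In Theorem 2 we have $\Delta=0$. In Theorem 3(a) we have $\|\hat\Delta[\omega]\|_{\rm op}\le3N\epsilon$, so $\|\Delta\|_\infty$ and $\|\Delta\star a_j\|_\infty$ are at most $CN\epsilon$.

In Theorem 3(b), given $\mathbf A$, the $\hat\Delta[\omega]$ are independent, centred and bounded by $3N\Lambda$. Hoeffding's inequality and Parseval's identity bound the same two quantities by $CN\Lambda\sqrt{\log L/L}$, for all $j$, with high probability.

Passing from $\Delta$ to $\mathring\Delta$ changes each entry of $\Delta\star a_j$ by at most $\|\Delta\|_\infty\|a_j\|_\infty$. In every case, therefore,
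$$\|\mathring\Delta\|_\infty+\max_j\|\mathring\Delta\star a_j\|_\infty\le C\Lambda^{-48}/k. \tag{7}$$
Summing (5) over the $N\le\Lambda$ sources and adding (7) proves Lemma 1. Except in Theorem 3(b), the events used depend only on $\mathbf A$. ∎

## Appendix D. Proof of Lemma 2

**The peaks.** Let $\tau\in\mathcal H$. Lemma 1 gives $k|Q_{12}[\tau]|\ge\ell-7\chi$. By (P4), $\tau$ is the difference of exactly one cross pair $(p,q)$, and
$$\xi_p+\xi_q\ge2\sqrt{\xi_p\xi_q}\ge2\ell-14\chi.$$
By the upper bound in (P1), both taps are strong. In particular $|\mathcal H|^2\le\Lambda^{72}\le L$, and
$$r[\tau]=c_p\bar c_q\big(1+O(\Lambda^{-40})\big). \tag{8}$$
Conversely, by (P3), a cross pair of very strong taps shares its difference with no other cross pair. By Lemma 1, that difference lies in $\mathcal H$.

**The links.** Let $\tau\ne\tau'$ in $\mathcal H$ come from $(p,q)$ and $(p',q')$. A term of $Q_{11}[\tau-\tau']$ corresponds to a relation
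$$t_{p''}-t_{q''}=t_p-t_{p'}-t_q+t_{q'},$$
which by (P3) must hold formally. Hence
$$Q_{11}[\tau-\tau']=\begin{cases}\frac12c_p\bar c_{p'}&\text{if }q=q',\\ -\frac12c_{q'}\bar c_q&\text{if }p=p',\\ 0&\text{otherwise.}\end{cases}$$
By (8) and Lemma 1, the left side of (4) is, up to $o(1)$, respectively
$$\tfrac12\sqrt{\xi_p\xi_{p'}}\ge0.42\,\ell,\qquad -\tfrac12\sqrt{\xi_q\xi_{q'}},\qquad 0.$$
Two peaks are thus linked exactly when $q=q'$. A very strong tap $q$ of $a_{2j}$ gives a component with at least $\Lambda^5/2$ elements, by (P1). So every source has a group.

**The initial vector.** Let $\mathcal K=\{t_p-t_q:p\in\mathcal A\}$ be a group of source $j$. Then
$$g[\tau-t_q]=\sum_{p\in\mathcal A}R_{21}[\tau-t_p]\,r[t_p-t_q].$$
The terms of $Q_{21}[\tau-t_p]$ come from cross pairs $(p',q')$ with $t_p+t_{q'}-t_{p'}=\tau$. Those with $p'=p$ contribute $\gamma\,a_{2j}[\tau]$ in total, where by (8)
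$$\gamma=\sum_{p\in\mathcal A}\bar c_p\,r[t_p-t_q],\qquad |\gamma|\ge C^{-1}|\mathcal A|(\ell/k)^{3/2}.$$
The other terms give reduced sums with a strong first tap. By (P2), there are at most $C\Lambda^3$ of them. Using Lemma 1 for $R_{21}-Q_{21}$, we obtain
$$\Big|\frac{g[\tau-t_q]}\gamma-a_{2j}[\tau]\Big|
\le\frac{C\ell}{k|\gamma|}\Big(\frac{\Lambda^3\ell}k+\frac{|\mathcal A|\Lambda^{-40}}k\Big)
\le C\Lambda^{-2}\sqrt{\ell/k}.$$

By (P1), $\|a_{2j}\|_\infty$ is within a constant factor of $\sqrt{\ell/k}$. The threshold $\|g\|_\infty/\Lambda$ is therefore within a constant factor of $|\gamma|\Lambda^{-1}\sqrt{\ell/k}$. It removes every entry outside the shifted support of $a_{2j}$.

Let $a=a_j[\,\cdot+t_q]$ and $v=(0,a_{2j}[\,\cdot+t_q])$. We have shown that $\operatorname{supp}b\subset\operatorname{supp}v$ and
$$\|b/\gamma-v\|_2\le C\sqrt\ell/\Lambda=o(1).$$
Since $\operatorname{err}(v,a)=1+o(1)$, we get $\operatorname{err}(b,a)\le2$. ∎

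## Appendix E. Proof of Lemma 3

We have $Q^j_{11}[0]=\frac12(\|a_{1j}\|_2^2-\|a_{2j}\|_2^2)$. So (P1) and (5) give $|\beta_j|\le\Lambda/\sqrt k$.

**Part (a).** View convolution by $\mathring Q$ as a matrix, and keep the columns indexed by the taps $p$ of source $j$. The entry in row $(i,\tau)$ and column $p$ is a sum of terms from (3). They are indexed by pairs $p'\ne q'$ with
$$t_p+t_{p'}-t_{q'}=\tau.$$

If $q'=p$, then $p'$ belongs to source $j$ and has position $(i,\tau)$. The term is $c_{p'}\bar c_p$ if the two sensors differ, and $\frac12c_{p'}\bar c_p$ if they agree. These terms are exactly the off-diagonal entries of $G_j$. The diagonal entries of $G_j$ are at most $\Lambda/k$.

All other terms correspond to reduced sums, and each has modulus at most $\Lambda/k$. By (P2), an entry contains at most $C\Lambda^2$ of them, and a row at most $C\Lambda^3(1+k^3/L)$. The row vector they form has squared Euclidean norm at most
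$$C\Lambda^7(1+k^3/L)/k^2\le C\Lambda^7\delta^2/k.$$

By Lemma 1, replacing $\mathring Q$ by $R$ changes a row by at most $\sqrt{2k}\,\Lambda^{-40}/k$ in norm. Every row of $R-G_j$, restricted to these $2k$ columns, therefore has norm at most $\Lambda^{-39}/\sqrt k$.

Using (5), the same argument gives this bound for $\mathring R^j-G_j$. It also gives it for $\sum_{n\ne j}\mathring R^n$, where the case $q'=p$ cannot occur. Part (a) follows from the Cauchy–Schwarz inequality.

**Part (b).** The identity $\Phi(w)w=\frac32w$ gives $R^j\star a_j=\frac32a_j$ exactly. Hence
$$R\star a_j=\tfrac32a_j-\beta_ja_j^-+\sum_{n\neq j}\mathring R^n\star a_j+\mathring\Delta\star a_j.$$
The last term is bounded by (7).

For the sum over $n\ne j$, condition on all delays and on the amplitudes of the other sources. Each entry is then circular Gaussian, with standard deviation $k^{-1/2}$ times the corresponding row norm. With high probability, for all $j$, no entry exceeds $2\sqrt{\log L}$ standard deviations. Intersecting this event with the one used in part (a), all entries are at most $\Lambda^{-38}/k$. ∎

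## Appendix F. Proof of Lemma 4

Write $a,a^-,G,\beta$ for the objects attached to the shifted source. We show by induction that the iteration with parameter $\eta$ starts from a vector with $\operatorname{supp}b\subset\operatorname{supp}a$ and $\operatorname{err}(b,a)\le\eta$. Lemma 2 covers $\eta=2$.

The iteration commutes with multiplication by a nonzero scalar. We may thus take $b=a+h$ with $h\perp a$ and $\|h\|_2\le\eta\|a\|_2$, so that $1\le\|b\|_2\le4$. Then $Gh=-\frac14a^-(a^-)^*h$. By Lemma 3 and $\eta\ge k^{-1/2}$,
$$\tfrac23R\star b=a-\Big(\tfrac23\beta+\tfrac16(a^-)^*h\Big)a^-+\nu,\qquad
\|\nu\|_\infty\le2\zeta\eta/\sqrt k<\theta. \tag{9}$$
Thresholding therefore removes every entry outside $\operatorname{supp}a$.

On that support, $\nu$ and the thresholding together contribute at most $2\theta\sqrt{2k}=o(\eta)$ in Euclidean norm. Moreover $|\beta|\le\eta/\Lambda$. The new vector is thus
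$$a-\tfrac16\big((a^-)^*h\big)a^-+\nu',\qquad\|\nu'\|_2=o(\eta).$$
The middle term has norm at most $(\frac13+o(1))\eta\|a\|_2$, and its component along $a$ is $o(1)$. The new error is at most $(\frac13+o(1))\eta\le\eta/2$, which completes the induction.

In the last iteration $\eta<2\Lambda^2/\sqrt k$. This gives the stated error bound, and also $\theta\le8\Lambda^{-18}/k$. The coefficient of $a^-$ in (9) is then $o(1)$, and the entries of $a^-$ have the same moduli as those of $a$. By (P1), every entry of (9) on $\operatorname{supp}a$ has modulus at least
$$\frac1{2k\Lambda}-\theta>\theta.$$
All of these entries survive the thresholding. ∎

## Appendix G. Proof of Lemma 5 and Theorems 2 and 3

### G.1 Proof of Lemma 5

Write $\Pi_n=\Pi(\hat a_n[\omega])$. For $h$ supported in $\Sigma$, let $\mathcal Ph$ be the restriction to $\Sigma$ of the inverse transform of $\Pi_j\hat h$. This is the iteration of Step 4 when every line is exact and correctly chosen. We have
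$$\mathcal Pa=a,\qquad \mathcal Ph=\tfrac12h+\tfrac13\mathbf 1_\Sigma(R^j\star h).$$
If $h\perp a$, Lemma 3 shows that $\mathcal Ph$ differs from $(\frac12I-\frac1{12}a^-(a^-)^*)h$ by at most $(\sqrt2\zeta+|\beta|)\|h\|_2$ in norm. The latter matrix has its eigenvalues in $[0,\frac12]$. Therefore
$$\|\mathcal Ph\|_2\le0.51\,\|h\|_2\qquad(h\perp a). \tag{10}$$

Now let $b=a+h$ with $h\perp a$ and $\operatorname{err}(b,a)\le\Lambda^{-10}$. By Lemma 4 this holds initially, after rescaling. Let $\tilde\Pi$ be the projector selected at frequency $\omega$. Let $\Omega$ be the set of frequencies where it is the estimate of a source $n\ne j$.

Outside $\Omega$ we have $|(\tilde\Pi-\Pi_j)\hat b|\le\epsilon|\hat b|$. On $\Omega$, the selected line is at least as close to $\hat b$ as the estimated line of source $j$, so $|(I-\tilde\Pi)\hat b|\le|\hat h|+\epsilon|\hat b|$. The triangle inequality then gives, on $\Omega$,
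$$|(\tilde\Pi-\Pi_j)\hat b|\le2|\hat h|+\epsilon|\hat b|,\qquad D_j\le2|\hat h|+2\epsilon|\hat b|. \tag{11}$$
The second inequality, (P6) and Parseval's identity imply
$$|\Omega|/L\le\Lambda^{-3}+C\Lambda^6\Lambda^{-20}\le2\Lambda^{-3}.$$

Next we show that $\hat h$ cannot concentrate on so small a set. For each component $h_i$, the Cauchy–Schwarz inequality and (P2) with $m=2$ give
$$\operatorname{avg}|\hat h_i|^4=\sum_\tau\Big|\sum_{t-t'=\tau}h_i[t]\overline{h_i[t']}\Big|^2\le C\Lambda^2\|h_i\|_2^4,$$
where the term $\tau=0$ contributes $\|h_i\|_2^4$. Hence
$$\big(\operatorname{avg}\mathbf 1_\Omega|\hat h|^2\big)^{1/2}\le(|\Omega|/L)^{1/4}\big(\operatorname{avg}|\hat h|^4\big)^{1/4}\le C\Lambda^{-1/4}\|h\|_2.$$

Combining this with (10) and (11), the next iterate satisfies $\|b^+-a\|_2\le0.52\|h\|_2+\epsilon\|b\|_2$. Consequently
$$\operatorname{err}(b^+,a)\le0.6\operatorname{err}(b,a)+1.2\,\epsilon.$$
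The error stays at most $\Lambda^{-10}$, and after $m$ iterations it is at most $0.6^m+3\epsilon$.

Suppose finally that $\epsilon=0$ and $0.6^m\le L^{-3}$. Then $2|\hat h[\omega]|\le2\sqrt{2k}\,\|h\|_2<L^{-2}$ at every frequency. By (11) and (P6), $\Omega$ is empty. The projectors $\Pi_j$ are now known, and so is the $2k\times2k$ matrix $\mathcal P$. By (10), the kernel of $I-\mathcal P$ is $\mathbb Ca$. ∎

### G.2 Proof of Theorems 2 and 3

Theorem 3(b) follows from Lemmata 2 and 4, and Theorem 3(a) from these and Lemma 5. The costs are those of Section 3.5. The iterates of Step 4 keep the full support $\Sigma$, unless an entry happens to vanish. In that case an arbitrarily small perturbation restores it, which the error bound allows because the initial error is at most $\Lambda^{-10}$.

For Theorem 2, take $\epsilon=0$ and $m=O(\log L)$ in Lemma 5. For each source, this gives the index $n(\omega)$ of its vector in every bin. The permutations are thus known, up to the order in which the sources were processed.

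Forming $\mathcal P$ and solving the linear system costs $O(L\log L+k^3)$ per source. It yields a nonzero multiple $(b_1,b_2)$ of a shift of $(a_{1j},a_{2j})$. For every remaining sensor $i$, set
$$\hat b_i[\omega]=\frac{\tilde a_{i,n(\omega)}[\omega]}{\tilde a_{1,n(\omega)}[\omega]}\,\hat b_1[\omega]
=\frac{\hat a_{ij}[\omega]}{\hat a_{1j}[\omega]}\,\hat b_1[\omega].$$
The denominators are nonzero by (P6). So $b_i$ equals $a_{ij}$ up to the same gain and the same delay as in the first two rows. The inverse transforms cost $O(MNL\log L)$ in total, and the resulting matrix satisfies $\mathbf B\equiv\mathbf A$. ∎
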